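\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{An Elementary Convergence Proof for the Deep Galerkin Method\\ for the General Stokes Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Deep Galerkin Method (DGM) trains a neural network by minimizing the $L^2$ residuals of a differential equation and of its boundary condition. For the general Stokes equations, the main theorem of Li, Yue, Zhang and Duan states that, as these residuals tend to zero, the velocity converges in $L^2$ and the pressure in $H^{-1}$. The known error estimates that yield this conclusion depend on $H^2$ regularity or on layer potentials. We give a short proof that needs neither. It uses only weak solutions, and shows that the energy of the dual solution in a boundary strip is at most proportional to the width of the strip. The proof works on every bounded Lipschitz domain, needs no growth assumption on the networks, and bounds the error by the square root of the objective function.

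\medskip
\noindent\emph{Keywords:} general Stokes equations; Deep Galerkin Method; convergence; duality; Lipschitz domain.
\end{abstract}

\section{Introduction}

Neural networks make it possible to solve partial differential equations without a mesh. In the DGM of Sirignano and Spiliopoulos \cite{SS}, and in the physics-informed networks of Raissi \emph{et al.} \cite{RPK}, the equation and the boundary condition are both imposed by least squares. Li \emph{et al.} \cite{LYZD} applied the DGM to the general Stokes equations. Their main result, Theorem 3.2, says that networks whose objective function tends to zero converge to the exact solution. The difficulty is that the boundary error is small only in $L^2(\partial\Omega)$, while the energy estimate requires $H^{1/2}(\partial\Omega)$. The argument in \cite{LYZD} uses compactness and Vitali's theorem, and it passes from convergence on the boundary to convergence in the interior without an estimate linking the two.

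One can avoid this difficulty by penalizing the boundary error in $H^{1/2}$, as Biswas \emph{et al.} \cite{BTU} do for the Navier--Stokes equations. For the $L^2$ penalty, the closest work known to us is that of Zeinhofer \emph{et al.} \cite[Lemma 4]{ZMM}. They treat the Stokes equations on $C^2$ domains by duality and interpolation, and obtain estimates in fractional norms, which we do not pursue. The work in that approach is done by the $H^2\times H^1$ regularity theorem for the dual problem, which goes back to Cattabriga \cite{Cat} and fails on general Lipschitz domains. On such domains, $L^2$ boundary data were treated by Fabes \emph{et al.} \cite{FKV}, Shen \cite{Shen}, and Mitrea and Wright \cite{MW}, using layer potentials and Rellich identities. Xu \cite{Xu} deduced estimates in boundary strips from the nontangential maximal function bounds of that theory.

In this paper we keep the classical duality argument and replace the regularity theory by Lemma \ref{strip}, a strip estimate of the kind found in \cite{Xu}, which we prove directly in about a page. The velocity is estimated by comparing it with a shifted copy of itself, an idea taken from Savar\'e \cite{Sav} and Savar\'e and Schimperna \cite{SavS}. The pressure is estimated by a Rellich-type identity; bounding the pressure by the velocity gradient through such identities is also a known idea \cite{FKV,MW}. Our contribution is to combine these two steps on strips, where both apply to the weak solution as it stands. We therefore need no bound on second derivatives, no trace of the stress, no flattening of the boundary and no boundary integral equation. Besides basic facts on Sobolev spaces, the error estimate uses only the solvability of $\nabla\cdot w=\phi$, which is already needed for the pressure to exist.

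Section 2 describes the problem and the elementary tools. Section 3 proves the convergence of the objective function and then the main theorem. Section 4 concludes.

\section{Methodology}

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set with Lipschitz boundary and outer normal $\vec n$. For $\alpha\ge0$ and $\nu>0$, the general Stokes equations are
\begin{equation}\label{stokes}
\alpha u-\nu\Delta u+\nabla p=f\ \text{ in }\Omega,\qquad
\nabla\cdot u=0\ \text{ in }\Omega,\qquad
u=g\ \text{ on }\partial\Omega,
\end{equation}
where $f\in[L^2(\Omega)]^d$, $g\in[H^{1/2}(\partial\Omega)]^d$ and $\int_{\partial\Omega}g\cdot\vec n=0$. We write $\|\cdot\|_k$ for the norm of $H^k(\Omega)$, with $H^{-1}=(H_0^1)'$, and $(\cdot,\cdot)$ for the $L^2$ product or the duality pairing. The mean of $w$ over $\Omega$ is $\langle w\rangle$, and $L_0^2(\Omega)$ consists of the $L^2$ functions with mean zero. Constants $C$, including those implied by $O(\cdot)$, depend only on $\Omega$, $\alpha$ and $\nu$. Put $(\nabla v)_{ij}=\partial_jv_i$ and
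\[
a(v,w)=\alpha(v,w)+\nu(\nabla v,\nabla w).
\]

We use the following classical fact \cite[Chapter I, Corollary 2.4]{GR}: every $\phi\in L_0^2(\Omega)$ equals $\nabla\cdot w$ for some $w\in[H_0^1(\Omega)]^d$ with $\|w\|_1\le C\|\phi\|_0$. It gives weak solutions in the usual way.

\begin{lemma}\label{weak}
For $F\in[H^{-1}(\Omega)]^d$ and $\phi\in L_0^2(\Omega)$ there is a unique $(z,q)\in[H_0^1(\Omega)]^d\times L_0^2(\Omega)$ with
\begin{equation}\label{dual}
a(z,v)-(q,\nabla\cdot v)=(F,v)\quad\text{for all }v\in[H_0^1(\Omega)]^d,\qquad \nabla\cdot z=\phi .
\end{equation}
It satisfies $\|z\|_1+\|q\|_0\le C(\|F\|_{-1}+\|\phi\|_0)$.
\end{lemma}

\begin{proof}
Take $w$ as above. The Lax--Milgram theorem determines the divergence-free field $z-w$ from the requirement that $a(z,v)=(F,v)$ for all divergence-free $v\in[H_0^1(\Omega)]^d$. Then $\nabla\cdot v\mapsto a(z,v)-(F,v)$ is a well-defined bounded functional on $L_0^2(\Omega)$, and $q$ is its Riesz representative. The bound follows from the construction.
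\end{proof}

After subtracting an $H^1$ extension of $g$, we obtain the unique weak solution $\overline u=(u,p)\in[H^1(\Omega)]^d\times L_0^2(\Omega)$ of \eqref{stokes}. For a trial pair $\overline U=(U,P)$, set
\[
\mathcal L\overline U=\alpha U-\nu\Delta U+\nabla P,\qquad \mathcal G[\overline U]=\mathcal L\overline U-f .
\]
The objective function of the DGM is
\begin{equation}\label{J}
J(\overline U)=\|\mathcal G[\overline U]\|_0^2+\|\nabla\cdot U\|_0^2+\|U-g\|_{0,\partial\Omega}^2 .
\end{equation}
It is finite on the space $Y$ of pairs $\overline U\in[H^1(\Omega)]^d\times L^2(\Omega)$ with $\mathcal L\overline U\in[L^2(\Omega)]^d$.

To work near the boundary, define for $t>0$
\[
\rho(x)=\operatorname{dist}(x,\mathbb R^d\setminus\Omega),\qquad
S_t=\{x\in\Omega:\rho(x)<t\},\qquad \eta_t=\min\{1,\rho/t\}.
\]
Almost everywhere, $|\nabla\rho|\le1$ and $\nabla\eta_t=t^{-1}1_{S_t}\nabla\rho$. The next lemma provides a smooth vector field that points out of $\Omega$.

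\begin{lemma}\label{field}
There are $X\in[C_c^\infty(\mathbb R^d)]^d$ and $t_0>0$ such that
\begin{equation}\label{out}
\rho(x+tX(x))\le(\rho(x)-t)_+\qquad\text{whenever }\rho(x)<t_0,\ 0<t\le t_0 .
\end{equation}
In particular, $X\cdot\nabla\rho\le-1$ almost everywhere in $S_{t_0}$.
\end{lemma}

\begin{proof}
Near a boundary point, $\Omega=\{x_d<\gamma(x')\}$ in suitable orthonormal coordinates, where $\gamma$ has Lipschitz constant $L$. Let $b=(0,\dots,0,L+1)$. If $y\notin\Omega$ is near this point and $s\ge0$ is small, the closed ball with center $y+sb$ and radius $s$ misses $\Omega$. Choosing $y\notin\Omega$ nearest to $x$, we get $\rho(x+sb)\le(\rho(x)-s)_+$ for all $x$ in a small ball $B$ about the boundary point.

Cover $\partial\Omega$ by finitely many such balls $B_j$, with vectors $b_j$. Take $0\le\chi_j\in C_c^\infty(B_j)$ with $\sum_j\chi_j=1$ near $\partial\Omega$, and put $X=\sum_j\chi_jb_j$. Move from $x$ to $x+tX(x)$ by the successive steps $t\chi_j(x)b_j$. For small $t_0$, the $j$th step is zero or starts in $B_j$. Applying the local inequality at each step gives \eqref{out}. The last assertion follows by differentiating at $t=0$.
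\end{proof}

Finally, if a vector field $W$ and its distributional divergence are integrable on $\Omega$, then
\begin{equation}\label{parts}
-\frac1t\int_{S_t}W\cdot\nabla\rho=\int_\Omega\eta_t\,\nabla\cdot W .
\end{equation}
To see this, test with mollifications of the compactly supported function $(\eta_t-\epsilon)_+$ and use dominated convergence. The same truncation shows that $\eta_tw\in H_0^1(\Omega)$ for $w\in H^1(\Omega)$. Taking $W=X$ and $W=|w|^2X$ in \eqref{parts}, and using $X\cdot\nabla\rho\le-1$, we obtain
\begin{equation}\label{trace}
|S_t|\le Ct,\qquad
\limsup_{t\to0}\frac1t\int_{S_t}|w|^2\le\int_\Omega\nabla\cdot(|w|^2X)=\int_{\partial\Omega}|w|^2X\cdot\vec n\le C\|w\|_{0,\partial\Omega}^2 .
\end{equation}
The first bound holds for all $t>0$, since it is trivial for $t>t_0$.

\section{Convergence}

For a bounded nonconstant activation function $\varphi\in C^2(\mathbb R)$, let
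\[
\mathfrak C^n(\varphi)=\Big\{x\mapsto\sum_{i=1}^n\beta_i\,\varphi(\sigma_i\cdot x+c_i):\ \beta_i,c_i\in\mathbb R,\ \sigma_i\in\mathbb R^d\Big\}.
\]
Given two such functions $\varphi_1,\varphi_2$, a network of width $n$ is a pair in $[\mathfrak C^n(\varphi_1)]^d\times\mathfrak C^n(\varphi_2)$. These pairs belong to $Y$, and so do networks of any depth with $C^2$ activations. We first show that networks can make $J$ arbitrarily small, and then that $J$ controls the error. The second result does not depend on the first.

\subsection{Convergence of the objective function}

\begin{thm}\label{thm1}
There are networks $\overline U^n$ of width $n$ such that $J(\overline U^n)\to0$.
\end{thm}

\begin{proof}
Give $Y$ the norm $\|U\|_1+\|P\|_0+\|\mathcal L\overline U\|_0$. We have $\overline u\in Y$, and the trace theorem gives $J(\overline U)\le C\|\overline U-\overline u\|_Y^2$. By Hornik's theorem \cite[Theorem 3]{Hor}, the increasing union $\bigcup_n\mathfrak C^n(\varphi)$ approximates every function in $C^2(\mathbb R^d)$, with its derivatives up to order two, uniformly on compact sets. So it suffices to show that pairs smooth on $\mathbb R^d$ are dense in $Y$.

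Multiplication by a smooth function preserves $Y$. We may therefore split a pair using the functions $\chi_j$ of Lemma \ref{field} and $1-\sum_j\chi_j$. The last piece has compact support in $\Omega$, and we mollify it. We compose the $j$th piece with $x\mapsto x-sb_j$, $s>0$ small, so that it is defined in a neighborhood of $\overline\Omega$ (and is zero outside $B_j$), and then mollify it. Since $\mathcal L$ commutes with translation and mollification, these approximations converge in $Y$ as first the mollification radius and then $s$ tend to zero.
\end{proof}

\subsection{Convergence of the networks to the exact solution}

The main theorem rests on the following estimate for the dual problem.

\begin{lemma}\label{strip}
Let $F\in[L^2(\Omega)]^d$ and $\psi\in H_0^1(\Omega)$ satisfy $\|F\|_0+\|\psi\|_1\le1$, and let $(z,q)$ solve \eqref{dual} with $\phi=\psi-\langle\psi\rangle$. Then
\[
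E(t):=\frac1t\int_{S_t}\big(|\nabla z|^2+q^2\big)\le C\qquad\text{for all }t>0 .
\]
\end{lemma}

\begin{proof}
Decrease $t_0$ so that, for $0\le t\le t_0$, the map $\Phi_t(x)=x+tX(x)$ is a diffeomorphism of $\mathbb R^d$. Lemma \ref{weak} gives $\|z\|_1+\|q\|_0\le C$, which settles the case $t\ge t_0$. Let $t\le t_0$ and $K=1+\max|X|$.

\emph{The velocity.} Extend $z$ and $\psi$ by zero, and put $z_t=z\circ\Phi_t$ and $v=z_t-z$. By \eqref{out}, $z_t$ vanishes on $S_t$ and outside $\Omega$. Hence $v\in[H_0^1(\Omega)]^d$, and $v=-z$ on $S_t$. Since $\nabla\Phi_t=I+O(t)$ and $w\circ\Phi_t-w=\int_0^t((\nabla w)\circ\Phi_s)X\,ds$, a change of variables gives
\[
a(z_t,z_t)\le a(z,z)+Ct,\qquad \|v\|_0+\|\psi\circ\Phi_t-\psi\|_0\le Ct .
\]
On $\mathbb R^d$ we have $\nabla\cdot z=\psi-\langle\psi\rangle1_\Omega$. So the chain rule gives, in $\Omega$,
\[
\nabla\cdot v=(\psi\circ\Phi_t-\psi)+t\operatorname{tr}\big[((\nabla z)\circ\Phi_t)\nabla X\big]+\langle\psi\rangle(1-1_\Omega\circ\Phi_t).
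\]
The first two terms are $O(t)$ in $L^2$. The third is bounded and vanishes in $\Omega\setminus S_{Kt}$. As $a(z,v)=(F,v)+(q,\nabla\cdot v)$, it follows that
\begin{equation}\label{vel}
\nu\int_{S_t}|\nabla z|^2\le a(v,v)=a(z_t,z_t)-a(z,z)-2a(z,v)\le Ct+C\int_{S_{Kt}}|q| .
\end{equation}

\emph{The pressure.} We sum over repeated indices. In terms of the vorticity $\omega_{ij}=\nu(\partial_jz_i-\partial_iz_j)$, equation \eqref{dual} reads
\[
\partial_iq-\partial_j\omega_{ij}=G_i\ \text{ in }\Omega,\qquad G=F-\alpha z+\nu\nabla\psi,\qquad \|G\|_0\le C .
\]
Consider the integrable matrix field
\[
T=\big(q^2+\tfrac12\omega_{ij}\omega_{ij}\big)I-2q\,\omega+2\omega^2 .
\]
If $z$ and $q$ are smooth, the product rule gives
\[
\partial_jT_{kj}=2q(\partial_kq-\partial_j\omega_{kj})-2\omega_{ki}(\partial_iq-\partial_j\omega_{ij})
+\omega_{ij}(\partial_k\omega_{ij}+2\partial_j\omega_{ki}).
\]
By antisymmetry, the last term equals $\omega_{ij}(\partial_k\omega_{ij}+\partial_j\omega_{ki}+\partial_i\omega_{jk})$, and this cyclic sum is zero by the definition of $\omega$. Thus
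\begin{equation}\label{rellich}
\partial_jT_{kj}=2qG_k-2\omega_{ki}G_i .
\end{equation}
In general, apply this to the mollifications of $z$, $q$ and $G$ inside $\Omega$. Both $T$ and the right side are quadratic in $(q,\omega,G)\in L^2$, so they converge in $L^1_{\rm loc}$, and \eqref{rellich} holds in distributions.

The field $W_j=X_kT_{kj}$ therefore satisfies $\|\nabla\cdot W\|_{L^1(\Omega)}\le C$. On $S_t$, the inequality $X\cdot\nabla\rho\le-1$ gives
\[
-W\cdot\nabla\rho\ge q^2-C|q||\omega|-C|\omega|^2\ge\tfrac12q^2-C|\nabla z|^2 .
\]
Hence \eqref{parts} yields
\begin{equation}\label{pre}
\int_{S_t}q^2\le Ct+C\int_{S_t}|\nabla z|^2 .
\end{equation}

\emph{Combining the two.} By \eqref{vel}, \eqref{pre}, the Cauchy--Schwarz inequality and $|S_{Kt}|\le Ct$,
\[
E(t)\le C+CE(Kt)^{1/2}\le C_1+\tfrac12E(Kt)\qquad(0<t\le t_0).
\]
Enlarge $C_1$ so that $E\le2C_1$ on $[t_0,\infty)$. By induction on $m$, the same bound holds on $[K^{-m}t_0,\infty)$ for every $m$.
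\end{proof}

\begin{thm}\label{thm2}
Every $\overline U=(U,P)\in Y$ satisfies
\begin{equation}\label{main}
\|U-u\|_0+\|P-\langle P\rangle-p\|_{-1}\le C\,J(\overline U)^{1/2}.
\end{equation}
In particular, if $\overline U^n=(U^n,P^n)$ are networks with $J(\overline U^n)\to0$, then $U^n\to u$ strongly in $L^2(\Omega)$ and $P^n-\langle P^n\rangle\to p$ strongly in $H^{-1}(\Omega)$. If $\{U^n\}$ and $\{P^n\}$ are also uniformly bounded and equicontinuous on $\overline\Omega$, both convergences are uniform.
\end{thm}

\begin{proof}
Put $e=U-u$ and $r=P-\langle P\rangle-p$, and let $F,\psi,z,q$ be as in Lemma \ref{strip}. Test the equation $\mathcal L(e,r)=\mathcal G[\overline U]$ with $z$. Since $r$ has mean zero, we get
\begin{equation}\label{one}
a(e,z)-(r,\psi)=(\mathcal G[\overline U],z).
\end{equation}
Next, test \eqref{dual} with $\eta_te$:
\[
\int_\Omega\eta_t\big(\alpha z\cdot e+\nu\nabla z:\nabla e-q\,\nabla\cdot e-F\cdot e\big)
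=-\frac1t\int_{S_t}e\cdot(\nu\nabla z-qI)\nabla\rho .
\]
The right side is at most $CE(t)^{1/2}\big(t^{-1}\int_{S_t}|e|^2\big)^{1/2}$ in absolute value. Let $t\to0$, using dominated convergence on the left, and Lemma \ref{strip} and \eqref{trace} on the right. This gives
\begin{equation}\label{two}
\big|a(z,e)-(q,\nabla\cdot U)-(F,e)\big|\le C\|U-g\|_{0,\partial\Omega}.
\end{equation}
Eliminating $a(z,e)$ between \eqref{one} and \eqref{two}, we find
\[
|(F,e)-(r,\psi)|\le\|z\|_0\|\mathcal G[\overline U]\|_0+\|q\|_0\|\nabla\cdot U\|_0+C\|U-g\|_{0,\partial\Omega}\le CJ(\overline U)^{1/2}.
\]
Taking the supremum over $F$ with $\psi=0$, and over $\psi$ with $F=0$, proves \eqref{main} and hence the strong convergence.

Subtracting the means preserves uniform boundedness and equicontinuity. Under these extra hypotheses, the Arzel\`a--Ascoli theorem shows that every subsequence of $(U^n,P^n-\langle P^n\rangle)$ has a uniformly convergent subsequence. By \eqref{main}, its limit is the continuous representative of $(u,p)$. So the whole sequence converges uniformly.
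\end{proof}

\begin{remark}
Theorem 3.2 of \cite{LYZD} is the case $\alpha>0$, $g=0$, $\nabla\cdot U^n=0$, with additional Lipschitz and growth assumptions that we do not need. Its statement leaves the normalization of $P^n$ implicit. Some normalization is necessary, because adding a constant to $P^n$ does not change $J$. By \eqref{main}, when $J(\overline U^n)\to0$, the pressures $P^n$ themselves converge to $p$ in $H^{-1}(\Omega)$ exactly when $\langle P^n\rangle\to0$.
\end{remark}

\begin{remark}
The objective function \eqref{J} is the one used for the main theorem of \cite{LYZD}. If its integrals are weighted by sampling densities, Theorem \ref{thm2} remains true for densities bounded below by a positive constant, on which $C$ then depends. Theorem \ref{thm1} remains true for bounded densities. If $\overline u$ is the restriction of a $C^2\times C^1$ pair, as in the proof of \cite[Theorem 3.1]{LYZD}, it holds for all probability densities, directly by Hornik's theorem.
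\end{remark}

\section{Conclusions}

We have proved the convergence of the DGM for the general Stokes equations from the weak formulation alone. One shifted test function and one quadratic identity bound the dual solution in boundary strips, and duality turns this bound into the error estimate \eqref{main}. The argument allows $\alpha=0$, inhomogeneous boundary data, networks that are not exactly divergence-free, and domains with corners, such as the square and the cube used in the experiments of \cite{LYZD}. As in that paper, the theorems concern the exact integrals in $J$. The errors caused by sampling and by incomplete training require a separate analysis.

\end{document}
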